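\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\hmu}{\hat{\mu}}

\title{Fairness in Learning: A Short Proof of the Cubic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that fairness has a cubic cost in multi-armed bandit problems. An algorithm is $\delta$-fair if, with probability $1-\delta$, it only ever prefers one arm to another when the first has the larger mean. Joseph, Kearns, Morgenstern and Roth (2016) state that on $k$ arms, such an algorithm can be held to constant per-round regret for $\Omega(k^3\ln\frac1\delta)$ rounds. We have two results.

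First, we derive this bound from one moment estimate and H\"older's inequality. The proof needs no posterior distributions, no count of how often each arm is pulled, and no concentration inequality. It gives the stated bound whenever $\delta\le k^{-\alpha}$, for any fixed $\alpha>0$.

Second, we show that this is the whole range in which the statement is true. When $\ln\frac1\delta=o(\ln k)$, there is a $\delta$-fair algorithm whose per-round regret on every instance is $o(1)$ after $o(k^3\ln\frac1\delta)$ rounds.
\end{abstract}

\tableofcontents

\section{Introduction}

A lender or employer who learns from experience must make decisions about people before knowing how to evaluate them. Standard learning algorithms resolve this uncertainty by favoring the options they know least about, and so they sometimes prefer a weaker applicant to a stronger one. \citet{JKMR} asked how much slower learning becomes when such preferences are forbidden. Their answer for the stochastic bandit problem is a separation: an unconstrained learner needs roughly $k$ rounds to make progress on $k$ arms \citep{ACF}, while a fair learner needs roughly $k^3$.

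In this paper, we give a short proof of the lower bound behind this separation, and we determine the failure probabilities for which it holds.

\subsection{Fairness and Learning}

The source of the cost was identified by \citet{JKMR}. Place the $k$ means in a row, about $1/k$ apart, so that any two neighbors might be tied. Tied arms must receive equal probability. A non-uniform distribution treats some pair of neighbors unequally, so the learner must play uniformly until it can rule out some tie. Ruling out a given tie takes about $k^2\ln\frac1\delta$ samples of that pair, and uniform play supplies one about every $k/2$ rounds.

The difficulty in making this precise is that the learner chooses which tie to rule out after seeing the data. We handle all the pairs in one sum. For each pair, consider the event that it is the first to be treated unequally. These events are disjoint, so they share a single fairness budget of $\delta$. They are also decided while play is still uniform, so their probabilities can be computed from i.i.d.\ data. H\"older's inequality, applied once to the sum, finishes the proof.

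\subsection{Our Results}

Our target is Theorem~3 of \citet{JKMR}, which asserts constant per-round regret for $\Omega(k^3\ln\frac1\delta)$ rounds. (Its proof assumes $\delta<1/8$. We use the numbering of the full version.) In Section~\ref{sec:lower} we prove, for all $k\ge2$ and $\delta\le1/8$, that constant per-round regret lasts for
\[
\Omega\left(k^3\,\frac{\ln^2(1/\delta)}{\ln(k/\delta)}\right)
\]
rounds. This is $\Omega(k^3\ln\frac1\delta)$ whenever $\delta\le k^{-\alpha}$ for a fixed $\alpha>0$. We use the original distribution over instances, and we assume only the weaker form of fairness under which tied arms are treated equally. Section~\ref{sec:lower} contains the entire proof.

The original statement has no condition relating $\delta$ to $k$. We do not prove it in that generality, because it is false there. In Section~\ref{sec:large} we give a fair algorithm that beats the bound on every instance when $\ln\frac1\delta=o(\ln k)$, and in particular when $\delta$ is constant. Thus, for $\delta=\delta(k)\le1/8$,
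\[
\text{the $\Omega\bigl(k^3\ln\tfrac1\delta\bigr)$ lower bound holds}
\quad\Longleftrightarrow\quad
\ln\tfrac1\delta=\Omega(\ln k),
\]
and the short proof covers every case in which it holds. The gap in the original argument lies in the use of its Lemma~7. The proof of that lemma relies on an event of probability $1-\sqrt{2\delta}$ concerning one arm, but the conclusion is then applied to all $k$ arms at once.

To make the cubic characterization self-contained, Section~\ref{sec:upper} also gives a one-paragraph proof of the matching upper bound of \citet{JKMR}. We do not revisit their separate results relating contextual bandits to KWIK learning.

\subsection{Other Related Work}

The closest work is the proof of \citet{JKMR}, the only earlier argument for the cubic bound that we know. We take from it the distribution over instances and the idea that possible ties force uniform play. That argument resamples the instance from its posterior, defines when a history distinguishes an arm, and relates this notion to fairness through Markov's inequality. It then estimates posterior odds in two cases and bounds the number of pulls of each arm. These steps take four lemmas and several Chernoff bounds, all of which we avoid.

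The fairness notion is related to the individual fairness of \citet{DHPRZ}. \citet{JKMNR} extend it to infinite action sets, where their lower bound again reasons about a posterior. \citet{ZW} determine its cost, as a function of the horizon, for linear contextual bandits with stochastic contexts and a fixed set of arms. \citet{SDC} study the dependence on $k$ under a different notion, which concerns welfare across rounds.

At a technical level, our tools are standard. Change of measure has been the basis of bandit lower bounds since \citet{LR}; see \citet{KCG} and \citet{GMS} for its modern form in terms of relative entropy. Transferring a probability by H\"older's inequality is known as the probability preservation property of R\'enyi divergence \citep[see][]{Mironov}. Section~\ref{sec:upper} combines the chaining rule of \citet{JKMR} with importance-weighted estimates, as used by \citet{ACFS}. The random threshold in Section~\ref{sec:large} resembles those used in differential privacy \citep{DR} and reproducible learning \citep{ILPS}. Certifying an ordering conditionally on how it was selected is the subject of rank verification \citep{HF,Sood}.

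\section{Preliminaries}

An \emph{instance} consists of $k\ge2$ reward distributions on $[0,1]$, with means $\mu_1,\dots,\mu_k$. An algorithm $\A$ maps the history of arms and rewards before round $t$ to a distribution $\pi^t$ on $[k]=\{1,\dots,k\}$. It plays an arm $i^t\sim\pi^t$ and sees a fresh reward $r^t$ from that arm. Its {\bf regret} in round $t$ is $\max_j\mu_j-\sum_j\pi^t_j\mu_j$, and $R(T)$ denotes its expected total regret over $T$ rounds.

\begin{definition}[\citealp{JKMR}]
$\A$ is {\bf $\delta$-fair} if on every instance, with probability at least $1-\delta$,
\[
\mu_i\ge\mu_j\ \Longrightarrow\ \pi^t_i\ge\pi^t_j\qquad\text{for all $t,i,j$.}
\]
It is {\bf weakly $\delta$-fair} if the same holds for the implication $\mu_i=\mu_j\Rightarrow\pi^t_i=\pi^t_j$.
\end{definition}

Every $\delta$-fair algorithm is weakly $\delta$-fair. Our lower bound assumes only the weak notion, and our algorithms satisfy the strong one.

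\section{Fair Stochastic Bandits: A Short Lower Bound}\label{sec:lower}

In this section, we prove our main theorem.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ there is a distribution $P$ over $k$-arm instances with the following property. Let $0<\delta\le\frac18$, let $\ell=\ln\frac1{4\delta}$, and let
\[
T\le\frac{k^3}{128}\cdot\frac{\ell^2}{\ell+\ln k}.
\]
When run on $P$, every weakly $\delta$-fair algorithm plays uniformly throughout the first $T$ rounds with probability at least $1-2\sqrt\delta$. Its expected regret is at least $\frac1{600}$ in each of these rounds.
\end{theorem}

We have $\ell\ge\frac13\ln\frac1\delta$, and $\ell+\ln k\le(1+\frac1\alpha)\ln\frac1\delta$ when $\delta\le k^{-\alpha}$. This gives the bound in its original form.

\begin{corollary}\label{cor:lower}
Fix $\alpha>0$. If $\delta\le\min(\frac18,k^{-\alpha})$, every $\delta$-fair algorithm run on $P$ has constant per-round regret for $\Omega(k^3\ln\frac1\delta)$ rounds.
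\end{corollary}

The proof has three steps.
\begin{enumerate}
\item If we force a tie between two neighbors, they are rarely the first pair to be treated unequally (Lemma~\ref{lem:budget}).
\item Forcing the tie barely changes the data produced by uniform play (Lemma~\ref{lem:moment}).
\item By H\"older's inequality, it is then unlikely that any pair is treated unequally.
\end{enumerate}

\begin{definition}[\citealp{JKMR}]
Under $P$, rewards are Bernoulli and the means are independent, with $\mu_i$ uniform on $\{\frac13+\frac{i}{3k},\ \frac13+\frac{i+1}{3k}\}$.
\end{definition}

For $i<k$, let $\mu^i$ be $\mu$ with coordinates $i$ and $i+1$ both reset to $\frac13+\frac{i+1}{3k}$, a value in $[\frac13,\frac23]$. If $\mu\sim P$, then $\mu^i$ is distributed as $\mu$ conditioned on the tie $\mu_i=\mu_{i+1}$, which has probability $\frac14$.

Let $Q_\mu$ be the law of a history $h\in([k]\times\{0,1\})^T$ when every arm played is chosen uniformly. Its rounds are i.i.d., with law $q_\mu(j,1)=\mu_j/k$ and $q_\mu(j,0)=(1-\mu_j)/k$.

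Fix a weakly $\delta$-fair algorithm $\A$. For $i<k$, let $E_i$ be the set of histories on which some $\pi^t$ with $t\le T$ is non-uniform and, at the first such $t$, the least index with $\pi^t_i\ne\pi^t_{i+1}$ is $i$. These sets partition the event $E$ that $\A$ departs from uniform play by round $T$. Membership in $E_i$ is settled by a prefix along which $\A$ has played uniformly, so
\begin{equation}\label{eq:uniform}
\text{when $\A$ is run on $\mu$, the probability of $E_i$ is exactly $Q_\mu(E_i)$.}
\end{equation}

\begin{lemma}\label{lem:budget}
$\sum_{i<k}\E_{\mu\sim P}\,Q_{\mu^i}(E_i)\le4\delta$.
\end{lemma}

\begin{proof}
The left side equals $4\,\E_{\mu\sim P}\sum_{i:\,\mu_i=\mu_{i+1}}Q_\mu(E_i)$. The events in the inner sum are disjoint, and each violates weak fairness on $\mu$. By~\eqref{eq:uniform}, that sum is at most $\delta$.
\end{proof}

Next, we bound a moment of the likelihood ratio $L_i(h)=Q_\mu(h)/Q_{\mu^i}(h)$.

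\begin{lemma}\label{lem:moment}
For $\mu$ in the support of $P$, $i<k$ and $1\le p\le4k$, we have $\E_{Q_{\mu^i}}[L_i^p]\le e^{8p^2T/k^3}$.
\end{lemma}

\begin{proof}
Write the ratio for one round as $q_\mu/q_{\mu^i}=1+X$, so that $\E X=0$ under $q_{\mu^i}$. We have $X=0$ unless arm $i$ or $i+1$ is played. That has probability $2/k$, and then $|X|\le\frac{1/(3k)}{1/3}=\frac1k$. Hence $\E X^2\le2/k^3$ and $pX\le4$. Since $e^y\le1+y+4y^2$ for $y\le4$,
\[
\E(1+X)^p\le\E e^{pX}\le1+8p^2/k^3\le e^{8p^2/k^3}.
\]
Now multiply over the $T$ independent rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=4(\ell+\ln k)/\ell$. Since $\ell\ge\ln2$, we have $4\le p\le4(1+\log_2k)\le4k$. The hypothesis on $T$ says that $8pT/k^3\le\ell/4$. Apply H\"older's inequality jointly over $i$, $\mu$ and $h$, and then the two lemmas:
\begin{align*}
\pr{E}
&=\sum_{i<k}\E_\mu\E_{Q_{\mu^i}}\bigl[\I{E_i}L_i\bigr]
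\le\Bigl(\sum_{i<k}\E_\mu Q_{\mu^i}(E_i)\Bigr)^{1-1/p}
   \Bigl(\sum_{i<k}\E_\mu\E_{Q_{\mu^i}}[L_i^p]\Bigr)^{1/p}\\
&\le(4\delta)^{1-1/p}\,k^{1/p}\,e^{8pT/k^3}
=\exp\Bigl(-\ell+\frac{\ell+\ln k}{p}+\frac{8pT}{k^3}\Bigr)
\le e^{-\ell/2}=2\sqrt\delta.
\end{align*}

So with probability at least $\frac34-2\sqrt\delta>\frac1{25}$, play is uniform for $T$ rounds and $\mu_{k-1}\ne\mu_k$. In that case $\mu_k-\mu_i\ge\frac{\max(1,\,k-i-1)}{3k}\ge\frac{k-i}{6k}$ for every $i<k$. Averaging over the arms, each round has regret at least $\frac{k-1}{12k}\ge\frac1{24}$. The expected regret per round is therefore at least $\frac1{25}\cdot\frac1{24}=\frac1{600}$.
\end{proof}

\begin{remark}
If $\pi^t$ may also depend on a private random seed, include the seed in $h$. The ratios $L_i$ do not change, and neither does the proof.
\end{remark}

\section{Fair Stochastic Bandits: A Matching Algorithm}\label{sec:upper}

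We now recover the guarantee of Theorems~1 and~2 of \citet{JKMR}, using a variant of their algorithm in which all confidence intervals have the same deterministic width. It shows that the number of rounds in Corollary~\ref{cor:lower} has the right order.

Let $\Lambda_t=\ln(4kt^2/\delta)$, $w_t=2\sqrt{k\Lambda_t/t}$ and $S^1=[k]$. In round $t$, play uniformly on $S^t$, and then compute
\[
\hmu^t_j=\frac1t\sum_{s\le t}|S^s|\,r^s\,\I{i^s=j}\qquad(j\in S^t).
\]
If $t<k\Lambda_t$, let $S^{t+1}=S^t$. Otherwise sort $S^t$ by decreasing estimate, and let $S^{t+1}$ consist of the arms before the first gap larger than $2w_t$ (all of $S^t$ if there is none).

\begin{theorem}\label{thm:upper}
This algorithm is $\delta$-fair and has $R(T)\le1+8\sqrt{k^3T\Lambda_T}+\delta T$. In particular, $R(T)=O\bigl(\sqrt{k^3T\ln(kT/\delta)}\bigr)$ if $\delta<1/\sqrt T$.
\end{theorem}

\begin{proof}
Fix $j$ and $t$ with $t\ge k\Lambda_t$. The variables $G_s=\I{j\in S^s}\bigl(|S^s|r^s\I{i^s=j}-\mu_j\bigr)$ are martingale differences, with $|G_s|\le k$ and conditional variance at most $k$. Let $\lambda=\sqrt{\Lambda_t/(kt)}\le1/k$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $\E\exp(\pm\lambda\sum_{s\le t}G_s)\le e^{\lambda^2kt}=e^{\Lambda_t}$. As $\lambda tw_t=2\Lambda_t$, Markov's inequality gives
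\[
\pr{j\in S^t\text{ and }|\hmu^t_j-\mu_j|>w_t}\le2e^{-\Lambda_t}=\frac{\delta}{2kt^2}.
\]
These bounds sum to less than $\delta$. Suppose none of these events occurs. Then each discarded arm is strictly worse than every retained arm, so play is fair and a best arm is always retained. The regret in round $t+1$ is thus at most $2(k-1)w_t+2w_t=2kw_t$, a bound that holds trivially when $t<k\Lambda_t$. Summing over $t$ proves the claim.
\end{proof}

\section{Fair Stochastic Bandits: A Faster Algorithm for Large $\delta$}\label{sec:large}

In this section, we show that the condition on $\delta$ in Corollary~\ref{cor:lower} cannot be removed, whatever distribution over instances is used. Nothing here is needed for the proof of Theorem~\ref{thm:lower}. The lemmas are proved in Appendix~\ref{sec:app}.

\begin{theorem}\label{thm:large}
For every $\epsilon\in(0,\frac14)$ there is an $\alpha>0$ with the following property. Whenever $k^{-\alpha}\le\delta\le\frac18$, there is a $\delta$-fair algorithm whose expected regret, on every instance, is at most $4\epsilon$ in each round $t>4\epsilon k^3\ln\frac1\delta$.
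\end{theorem}

For any constant $C>0$, the average regret of this algorithm over $Ck^3\ln\frac1\delta$ rounds is at most $4\epsilon/C+4\epsilon$. Since $\epsilon$ is arbitrary, the $\Omega(k^3\ln\frac1\delta)$ bound fails along every sequence with $\ln\frac1\delta=o(\ln k)$.

The algorithm looks for a threshold that separates good arms from the rest. It has too few samples to classify the arms near a typical threshold. It therefore tries many thresholds, and waits for one at which every nearby arm happens to give a decisive answer. The following lemma shows that these answers can be trusted if the threshold is slightly perturbed. In it, $Z_0$ is the perturbation, $x_j$ is the position of arm $j$ relative to the threshold, and $Y_j$ is a measurement of $x_j$.

\begin{lemma}\label{lem:gauss}
Let $a_1,\dots,a_m$ be real, and let $Z_0,\dots,Z_m$ be independent standard Gaussians. Put $x_j=a_j-Z_0$ and $Y_j=x_j+Z_j$. For every $z>0$ and $j\in[m]$,
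\[
\pr{x_jY_j\le0\ \Big|\ \min_{l\in[m]}|Y_l|\ge z}\le e^{-z^2/(2m+2)}.
\]
\end{lemma}

Write $D=\ln\frac1\delta>2$ and $\beta=(\ln k)/D\ge1/\alpha$. From now on, implied constants depend only on $\epsilon$, and $\beta$ is sufficiently large in terms of $\epsilon$. Then so is $k=e^{\beta D}$. Set
\[
n=\lceil\epsilon k^2D\rceil,\qquad
\rho=\sqrt{\frac{\ln k}{n}},\qquad
N=\frac{16k\rho}{\epsilon}=O(\sqrt\beta),\qquad
z=\beta^{3/10}\sqrt D,\qquad
M=\lceil k^{1/4}\rceil.
\]
Note that $2\rho<\epsilon$. We first describe the algorithm using private coins, and remove them in the proof.

\paragraph{Algorithm \textsc{LuckyCut}.}
\begin{enumerate}
\item Play uniformly for $3kn$ rounds. Let $\hmu_j$ be the average of the first $n$ rewards of arm $j$, and let $\hmu_*=\max_j\hmu_j$. If some arm has fewer than $2n$ rewards, or if $\hmu_*\le3\epsilon$, set $S=[k]$ and go to step~4.
\item Perform $M$ \emph{trials} on the stored data, each with fresh coins:
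\begin{enumerate}
\item Draw $c$ uniformly from $[\hmu_*-2\epsilon,\hmu_*-\epsilon]$, and let $J=\{j:|\hmu_j-c|\le2\rho\}$. Let $\theta=c+Z_0/\sqrt n$, where $Z_0$ is a standard Gaussian.
\item Reject if $|\theta-c|>\rho$. Otherwise $\theta\in[0,1]$. For each $j\in J$, turn each reward $r$ among the second $n$ rewards of arm $j$ into an independent $\pm1$ variable with mean $r-\theta$. Let $Y_j$ be the sum of these variables divided by $\sqrt n$.
\item \emph{Accept} if $|J|\le N$ and $|Y_j|\ge z$ for every $j\in J$. In that case, \emph{propose} the set $\{j\in J:Y_j>0\}\cup\{j\notin J:\hmu_j>c\}$.
\end{enumerate}
\item Let $S$ be the first set proposed, or $[k]$ if no trial accepts.
\item Play uniformly on $S$ in all remaining rounds.
\end{enumerate}
Every proposal contains the arms with $\hmu_j=\hmu_*$, so $S$ is nonempty.

For the analysis, give each arm an infinite i.i.d.\ list of rewards, which its pulls read in order. The estimates and trials are then defined regardless of how many rewards have been seen. An \emph{ideal trial} replaces all of step~(b) by setting $Y_j=\sqrt n(\mu_j-\theta)+Z_j$, with fresh standard Gaussians $Z_j$. It \emph{errs} if $(\mu_j-\theta)Y_j\le0$ for some $j\in J$. In the next two lemmas, we condition on estimates satisfying $\hmu_*>3\epsilon$ and $\max_j|\hmu_j-\mu_j|\le\rho$.

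\begin{lemma}\label{lem:ideal}
An ideal trial accepts with probability at least $k^{-1/8}$. Given that it accepts, it errs with probability at most $\delta/2$.
\end{lemma}

\begin{lemma}\label{lem:couple}
The $M$ trials can be coupled with $M$ independent ideal trials, using the same pairs $(c,\theta)$, so that the following holds with probability $1-O(k^{-1/4})$. Every trial has $|\theta-c|\le\rho$, and the same trials accept and propose the same sets in both processes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By Chebyshev's inequality, some arm has fewer than $2n$ rewards with probability at most $3k/n=O(1/k)$. By Hoeffding's inequality, $\max_j|\hmu_j-\mu_j|>\rho$ with probability at most $2ke^{-2n\rho^2}=2/k$. By Lemma~\ref{lem:ideal}, all $M$ ideal trials reject with probability at most $\exp(-k^{1/8})$. Call a run \emph{exceptional} if one of these events occurs or the coupling of Lemma~\ref{lem:couple} fails. This has probability $O(k^{-1/4})=O(\delta^{\beta/4})\le\delta/4$.

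Consider a run that is not exceptional. If $\hmu_*\le3\epsilon$, play is always uniform. It is then fair, with regret at most $3\epsilon+\rho$ per round. Otherwise $S$ comes from the first accepting trial. Every $j\in S$ has $\hmu_j\ge c-2\rho$, so the regret per round in step~4 is at most $2\epsilon+4\rho$. For $j\notin J$ we have $|\hmu_j-c|>2\rho$, so $\mu_j-\theta$ has the same sign as $\hmu_j-c$. Hence, unless the corresponding ideal trial errs, $S=\{j:\mu_j>\theta\}$ and play is fair in every round. The ideal trials are i.i.d., so the first to accept errs with probability at most $\delta/2$. In total, fairness fails with probability at most $3\delta/4$.

It remains to remove the private coins. Given the first $3kn$ rounds, $S$ has a known distribution on fewer than $2^k$ nonempty sets. Before step~4, play $k$ more uniform rounds. The arms drawn form a uniform element of $[k]^k$, from which we can sample $S$ to within total variation distance $2^k/k^k$. Now every $\pi^t$ is a function of the history alone. Fairness fails with probability at most $3\delta/4+(2/k)^k\le\delta$. After $3kn+k\le4\epsilon k^3D$ rounds, the expected regret per round is at most $3\epsilon+4\rho+O(k^{-1/4})\le4\epsilon$.
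\end{proof}

\begin{remark}
For fixed $\delta\le\frac18$, Theorems~\ref{thm:lower} and~\ref{thm:large} show that the number of rounds needed to reach a small constant per-round regret is $\Omega(k^3/\ln k)$ and $o(k^3)$. We do not determine its exact order.
\end{remark}

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002a)]{ACF}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47, 2002.

\bibitem[Auer et~al.(2002b)]{ACFS}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Dwork et~al.(2012)]{DHPRZ}
C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold, and R.~Zemel.
Fairness through awareness.
In \emph{ITCS}, 2012.

\bibitem[Dwork and Roth(2014)]{DR}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
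\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Feller(1971)]{Feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem[Garivier et~al.(2019)]{GMS}
A.~Garivier, P.~M\'enard, and G.~Stoltz.
Explore first, exploit next: The true shape of regret in bandit problems.
\emph{Mathematics of Operations Research}, 44(2), 2019.

\bibitem[Hung and Fithian(2019)]{HF}
K.~Hung and W.~Fithian.
Rank verification for exponential families.
\emph{Annals of Statistics}, 47(2), 2019.

\bibitem[Impagliazzo et~al.(2022)]{ILPS}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell.
Reproducibility in learning.
In \emph{STOC}, 2022.

\bibitem[Joseph et~al.(2016a)]{JKMR}
M.~Joseph, M.~Kearns, J.~Morgenstern, and A.~Roth.
Fairness in learning: Classic and contextual bandits.
In \emph{NIPS}, 2016. Full version: arXiv:1605.07139.

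\bibitem[Joseph et~al.(2016b)]{JKMNR}
M.~Joseph, M.~Kearns, J.~Morgenstern, S.~Neel, and A.~Roth.
Fair algorithms for infinite and contextual bandits.
arXiv:1610.09559, 2016.

\bibitem[Kaufmann et~al.(2016)]{KCG}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Lai and Robbins(1985)]{LR}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1), 1985.

\bibitem[Mironov(2017)]{Mironov}
I.~Mironov.
R\'enyi differential privacy.
In \emph{CSF}, 2017. arXiv:1702.07476.

\bibitem[Sarkar et~al.(2026)]{SDC}
D.~Sarkar, S.~Dutta, and S.~Ray Chowdhury.
Price of fairness in bandits: A tight minimax characterization.
arXiv:2607.13402, 2026.

\bibitem[Sood(2025)]{Sood}
A.~Sood.
Powerful rank verification for multivariate Gaussian data with any covariance structure.
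arXiv:2503.01065, 2025.

\bibitem[Zhang and Wang(2026)]{ZW}
Q.~Zhang and W.~Wang.
Attack-resistant uniform fairness for linear and smooth contextual bandits.
arXiv:2602.04125, 2026.

\end{thebibliography}}

\appendix

\section{Missing Proofs for the Faster Algorithm}\label{sec:app}

We begin with Lemma~\ref{lem:gauss}, which bounds the chance that a decisive answer is wrong.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Condition on $|Y_l|=y_l\ge z$ for all $l$, and sum out the signs of the $Y_l$ with $l\ne j$. The joint density of $Z_0=u$ and $\operatorname{sign}Y_j=\sigma$ is then proportional to $H(u)e^{\sigma y_j(a_j-u)}$, where
\[
H(u)=\exp\Bigl(-\frac{u^2}{2}-\sum_{l=1}^m\frac{(a_l-u)^2}{2}\Bigr)\prod_{l\ne j}\cosh\bigl(y_l(a_l-u)\bigr).
\]
So the probabilities of $x_jY_j>0$ and of $x_jY_j\le0$ are proportional to $W_+$ and $W_-$ respectively, where
\[
W_\pm=\int H(u)\,e^{\pm y_j|a_j-u|}\,du.
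\]
Let $B=m+1$ and $s=z/B$. Since $\ln\cosh$ is convex, so is $\ln H(u)+Bu^2/2$. Therefore
\[
H(u)\le e^{Bs^2/2}\sqrt{H(u-s)H(u+s)}\le e^{Bs^2/2}\,\frac{H(u-s)+H(u+s)}{2}.
\]
Insert this in $W_-$, shift the variable of integration, and use $|a_j-u\pm s|\ge s-|a_j-u|$. We obtain
\[
W_-\le e^{Bs^2/2-y_js}\,W_+\le e^{-z^2/(2B)}\,W_+.\qedhere
\]
\end{proof}

Next, we apply this bound to an ideal trial.

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Both $c$ and $\theta$ have densities bounded by $1/\epsilon$. Hence $\E|J|\le4k\rho/\epsilon=N/4$. Call arm $j$ \emph{close} if $\sqrt n|\mu_j-\theta|<z$. The expected number of close arms is at most $2kz/(\epsilon\sqrt n)=O(\beta^{3/10})$. By Markov's inequality, with probability at least $\frac12$ we have $|J|\le N$ and only $O(\beta^{3/10})$ close arms.

Given such a pair $(c,\theta)$, the events $|Y_j|\ge z$ for $j\in J$ are independent. Each has probability at least $\frac12$ if $j$ is not close. If $j$ is close, the probability is at least $\pr{Z_j\ge z}\ge e^{-z^2}$, as $z$ is large. The trial therefore accepts with probability at least
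\[
2^{-1-N}e^{-O(\beta^{3/10}z^2)}=e^{-O(\beta^{9/10}D)}=k^{-O(\beta^{-1/10})}\ge k^{-1/8}.
\]

For the second claim, fix $c$. This determines $J$, and we may assume $|J|\le N$. Apply Lemma~\ref{lem:gauss} with $a_j=\sqrt n(\mu_j-c)$ for $j\in J$, and take a union bound. Given $c$ and acceptance, the trial errs with probability at most
\[
Ne^{-z^2/(2N+2)}=O(\sqrt\beta)\,e^{-\Omega(\beta^{1/10}D)}\le\tfrac12e^{-D}=\delta/2.
\]
Averaging over $c$ completes the proof.
\end{proof}

Finally, we compare the actual trials with ideal ones. We use the Berry--Esseen theorem \citep[Section~XVI.5]{Feller}: for $n$ i.i.d.\ variables with variance $v>0$ and third absolute central moment $\gamma$, the distribution function of the standardized sum is uniformly within $3\gamma/(v^{3/2}\sqrt n)$ of that of a standard Gaussian.

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Use the same $M$ independent pairs $(c,\theta)$ in both processes. Some pair has $|\theta-c|>\rho$ with probability at most $2Me^{-n\rho^2/2}=O(k^{-1/4})$. Two of the sets $J$ can share an arm only if their centers are within $4\rho$ of each other. This happens for some two trials with probability $O(M^2\rho)=O(\sqrt{(\ln k)/k})$. Condition on pairs for which neither event occurs. All the actual $Y_j$ are then computed from different arms, so they are independent.

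An actual $Y_j$ is $n^{-1/2}$ times a sum of $n$ i.i.d.\ signs with mean $d=\mu_j-\theta$, where $|d|\le4\rho$. By the Berry--Esseen theorem, its distribution function is within $O(n^{-1/2})$ of that of $\mathcal N(\sqrt n\,d,1-d^2)$. The latter is within $O(d^2)$ of that of $\mathcal N(\sqrt n\,d,1)$, which is the law of the ideal $Y_j$. Both errors are $O(1/k)$.

The outcome of a trial depends on $Y_j$ only through which of $(-\infty,-z]$, $(-z,z)$ and $[z,\infty)$ contains it. We can couple the actual and ideal versions of this three-valued variable so that they differ with probability $O(1/k)$, and we do so independently across arms and trials. A trial with $|J|>N$ rejects in both processes, so at most $MN$ of these variables matter. They all agree except with probability $O(MN/k)=O(k^{-1/4})$.
\end{proof}

\end{document}
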